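\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]

\title{Elementary Proofs of Adversarial Robustness for\\
Linear Flow-Based Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear flow-based generative model fits a Gaussian distribution to its
training data. For these models, Pope, Balaji and Feizi found the optimal
$\ell_2$ attack on the likelihood, and combined it with the Laurent--Massart
inequality to prove that adversarial training gives robustness with high
probability. In this paper, we prove their robustness theorem, with the same
constants, using neither ingredient. Samples near the mean are robust by the
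Cauchy--Schwarz inequality. At every other sample, doubling the variance of the
data multiplies the density by more than $1/\gamma$, so these samples have
probability less than $\gamma$. We also derive their optimal attack from one
inequality between real numbers, which gives the formula, its global optimality
and its uniqueness together. Finally, we identify the training budget to which
the robustness theorem applies.
\end{abstract}

\section{Introduction}

Flow-based generative models \citep{dinh,kingma} assign an exact likelihood to
each input. This score can be trusted only if a small change of the input does
not change it by much. \citet{pope} showed experimentally that deep flows fail
this test and that adversarial training helps. They supported the experiments
with two theorems on linear flows. The first (their Theorem 3.1) describes the
most damaging perturbation of a given sample. The second (their Theorem 3.2) is
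the main guarantee: after enough steps of adversarial training, no small
perturbation lowers the log-likelihood of a typical sample by $\Delta$ or more.

Their proof of the guarantee has several stages. The optimal attack is found
from the Karush--Kuhn--Tucker conditions and specialized to a spherical model.
The resulting drop in log-likelihood is expressed through a $\chi^2$ variable.
A tail lemma is deduced from the inequality of \citet{laurent}, whose own proof
computes a moment generating function, estimates its logarithm and optimizes a
Chernoff bound. Last, two conditions are solved for the number of steps.

We replace these stages by two pointwise inequalities, one inside a ball around
the mean and one outside it. Once the trained model is known, the only fact we
need from probability is that a density integrates to one. We prove the attack
theorem separately, by splitting each eigenvalue of the covariance matrix into
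two parts. Both theorems keep their original numbers, and no proof below relies
on a cited result.

This paper makes three contributions:
\begin{itemize}
\item We prove the robustness guarantee without the attack theorem, a
concentration inequality or an exponential moment. The conclusion is two-sided
and holds for all perturbations at once.
\item We derive the optimal attack without differentiation, and also treat the
degenerate samples for which the original formula is undefined.
\item We show that the trained model in the guarantee corresponds to a training
budget fixed in latent space, and we give the different rate that holds for a
budget fixed in input space.
\end{itemize}

\section{Background}

\subsection{Linear flow-based models}

A flow generates data by applying an invertible map to a latent vector
$\bz\sim\cN(0,I)$ in $\mathbb{R}^n$. An affine map gives a model $\cN(\mu,K)$
with $K$ positive definite, whose log-likelihood is
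\begin{equation}\label{eq:L}
L(\bx)=-\tfrac12\log\det(2\pi K)-\tfrac12(\bx-\mu)^TK^{-1}(\bx-\mu).
\end{equation}
All norms are Euclidean and all logarithms are natural.

\subsection{Attacks and adversarial training}

An \emph{optimal attack} of radius $\epsilon>0$ on $\bx$ is a minimizer of
$L(\bx+\delta)$ over $\|\delta\|\le\epsilon$. \emph{Adversarial training}
\citep{madry} fits the model to attacked samples. We work in the population
setting of \citet{pope}. In each step, the samples of the current model are
attacked optimally, and the new model is the maximum-likelihood Gaussian, which
has the mean and covariance of the attacked samples.

\subsection{Earlier analyses of Gaussian models}\label{sec:related}

We know of no proof of the robustness guarantee other than that of
\citet{pope}, but the device behind our tail estimate is classical. Comparison
with a tilted density is the change-of-measure form of the method of
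\citet{chernoff}. \citet{banaszczyk} bounds Gaussian tails on lattices by
comparison with a wider Gaussian, and \citet{morin} present such comparisons for
discrete distributions as encoding arguments. The usual elementary treatment of
Gaussian norms, as in \citet{dasgupta}, computes an exponential moment and
applies Markov's inequality. Applied to $e^{\|\bz\|^2/4}$, it gives the same
numerical bound as ours. Our simplification is to reduce the whole guarantee to
one fixed comparison that can be read directly from \eqref{eq:L}. We claim no
new tail bound.

The attack problem is a trust-region subproblem. Its solution, including the
degenerate ``hard case'', is classical \citep{gay,more}. The standard short
argument takes a stationary point of the Lagrangian and uses a positive
semidefinite Hessian to verify that it is a global optimum. For Gaussian
likelihoods, \citet{ilyas} analyze the attack with Lagrange multipliers, and
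\citet{xie} uses its dual. The upper bound in our proof is the Lagrangian dual
bound. We reach it through the two-term Cauchy--Schwarz inequality, in the form
often named after Bergstr\"om or Engel, whose equality case supplies the
optimizer.

\section{Robustness of linear flow-based models}

\subsection{Optimal attacks}

We first describe the optimal attack for a general covariance matrix.

\begin{theorem}[\citealp{pope}]\label{thm:attack}
Let $K=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^T$ with $U$ orthogonal
and all $\lambda_i>0$, and put $c=U^T(\mu-\bx)$. Suppose that $\eta$ satisfies
\begin{equation}\label{eq:eta}
\sum_i\frac{c_i^2}{(1-2\eta\lambda_i)^2}=\epsilon^2,
\qquad 2\eta\lambda_i>1\quad\text{for all }i.
\end{equation}
Then the unique optimal attack of radius $\epsilon$ on $\bx$ under $\cN(\mu,K)$
is
\begin{equation}\label{eq:delta}
\delta^*=(K^{-1}-2\eta I)^{-1}K^{-1}(\mu-\bx).
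\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:attack}. We have corrected two misprints in
the original statement. It has $U^TK$ for $c$, although its proof uses the
vector above, and it has $\|\delta\|<\epsilon$, although
$\|\delta^*\|=\epsilon$.

\subsubsection{Special case: the singular boundary}\label{sec:hard}

The original statement also allows $2\eta\lambda_{\min}=1$, where the inverse in
\eqref{eq:delta} does not exist. This value of $\eta$ is the right one whenever
\eqref{eq:eta} has no solution. The optimal attacks are then the vectors
$\delta=Ud$ such that
\begin{equation}\label{eq:hard}
\|d\|=\epsilon,\qquad
d_i=\frac{c_i}{1-\lambda_i/\lambda_{\min}}
\quad\text{whenever }\lambda_i>\lambda_{\min}.
\end{equation}
Appendix~\ref{app:attack} proves this as well, so every sample is covered.

\subsection{Defense by adversarial training}\label{sec:defense}

Let the data distribution and the initial model both be $\cN(\mu,\sigma^2I)$.
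Consider a training step of radius $\rho$, starting from a model
$\cN(\mu,\tau^2I)$. An optimal attack moves the sample $\mu+\tau\bz$ as far from
$\mu$ as possible. By the triangle inequality, for $\bz\neq0$ it moves it to
\[
\mu+(\tau\|\bz\|+\rho)\frac{\bz}{\|\bz\|}.
\]
The law of this vector is invariant under orthogonal maps about $\mu$. Its mean
is therefore $\mu$ and its covariance is a scalar matrix $\tau_+^2I$. Taking the
trace gives
\begin{equation}\label{eq:step}
\tau_+^2=\frac1n\,\bE(\tau\|\bz\|+\rho)^2.
\end{equation}
The covariance computation of \citet{pope} moves the standardized vector $\bz$
by $\epsilon$, which means $\rho=\epsilon\tau$. Each step then multiplies the
variance by the same factor, and the \emph{$m$-step adversarially trained model}
is
\begin{equation}\label{eq:model}
\cN\big(\mu,\ \sigma^2(1+\alpha)^mI\big),
\qquad 1+\alpha=\frac1n\,\bE(\|\bz\|+\epsilon)^2>1.
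\end{equation}
This is exactly the model in their theorem. Indeed $\bE\|\bz\|^2=n$, so polar
coordinates give their expression for $\alpha$:
\[
\alpha=\frac{2\epsilon\,\bE\|\bz\|+\epsilon^2}{n},\qquad
\bE\|\bz\|
=\frac{\int_0^\infty t^{n}e^{-t^2/2}\,dt}{\int_0^\infty t^{n-1}e^{-t^2/2}\,dt}
=\sqrt2\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}.
\]
The proof of the guarantee uses only that $\alpha>0$.

\begin{theorem}[\citealp{pope}]\label{thm:defense}
Let $\sigma,\epsilon,\Delta>0$ and $0<\gamma<1$, and let $L$ be the
log-likelihood of the model \eqref{eq:model}. Suppose that
\begin{equation}\label{eq:m}
m\ \ge\ \frac{1}{\log(1+\alpha)}
\log\frac{2\sigma\epsilon R+\epsilon^2}{2\sigma^2\Delta},
\qquad\text{where}\quad
R=\max\Big\{\sqrt{2n},\ \sqrt{20\log(1/\gamma)}\Big\}.
\end{equation}
Then, with probability greater than $1-\gamma$ over
$\bx\sim\cN(\mu,\sigma^2I)$,
\[
|L(\bx)-L(\bx+\delta)|<\Delta\qquad\text{for all }\|\delta\|\le\epsilon.
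\]
\end{theorem}

The proof is in Appendix~\ref{app:defense}. The bound in \eqref{eq:m} increases
with $R$, so it equals the maximum of the two bounds in the original statement.
The original conclusion is the same inequality without the absolute value.

\subsubsection{Role of the training budget}

This subsection is not needed for either theorem. It explains why the training
budget must be read as in \eqref{eq:model}.

Suppose that every step uses the input-space radius $\rho=\epsilon$ instead.
Let $\tau_m^2$ be the variance after $m$ steps, and let
$a=\bE\|\bz\|\le\sqrt n$. By \eqref{eq:step},
$\tau_+^2=\tau^2+2a\epsilon\tau/n+\epsilon^2/n$, which lies between
$(\tau+a\epsilon/n)^2$ and $(\tau+\epsilon/\sqrt n)^2$. Hence
\[
\sigma+\frac{ma\epsilon}{n}\ \le\ \tau_m\ \le\ \sigma+\frac{m\epsilon}{\sqrt n}.
\]
An outward move of length $\epsilon$ lowers the log-likelihood of any sample by
at least $\epsilon^2/(2\tau_m^2)$. Robustness therefore requires
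$m>\sqrt n\,\big((2\Delta)^{-1/2}-\sigma/\epsilon\big)$, and no bound
logarithmic in $1/\Delta$ can hold for this procedure.

Conversely, the proof of Theorem~\ref{thm:defense} applies to every model
$\cN(\mu,\tau^2I)$ with $2\tau^2\Delta\ge2\sigma\epsilon R+\epsilon^2$. Its
conclusion thus holds for this procedure as soon as
\[
\sigma+\frac{ma\epsilon}{n}\ \ge\
\sqrt{\frac{2\sigma\epsilon R+\epsilon^2}{2\Delta}}.
\]
With the other parameters fixed, the number of steps needed is of order
$\Delta^{-1/2}$ as $\Delta\to0$.

\section{Conclusion}

We gave self-contained proofs of both theorems of \citet{pope} on linear flows.
The guarantee for adversarial training follows by comparing the data density
with the density of twice the variance, and it does not depend on the attack
theorem. The attack theorem follows by splitting each eigenvalue of the
covariance matrix. The number of training steps is logarithmic in $1/\Delta$
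when the budget is fixed in latent space, and of order $\Delta^{-1/2}$ when it
is fixed in input space.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:attack}}\label{app:attack}

\noindent\textbf{Theorem \ref{thm:attack}.}
\emph{If $\eta$ satisfies \eqref{eq:eta}, then
$\delta^*=(K^{-1}-2\eta I)^{-1}K^{-1}(\mu-\bx)$ is the unique minimizer of
$L(\bx+\delta)$ over $\|\delta\|\le\epsilon$.}

\paragraph{Proof:}
Put $d=U^T\delta$ and $s=1/(2\eta)$, so that $0<s<\lambda_i$ for all $i$. By
\eqref{eq:L}, we must maximize $\sum_i(d_i-c_i)^2/\lambda_i$ over
$\|d\|\le\epsilon$. Splitting $\lambda_i$ as $(\lambda_i-s)+s$, we have
\begin{equation}\label{eq:split}
\frac{(d_i-c_i)^2}{\lambda_i}\ \le\ \frac{c_i^2}{\lambda_i-s}+\frac{d_i^2}{s},
\end{equation}
because the right side exceeds the left by
$\big(sc_i+(\lambda_i-s)d_i\big)^2/\big(s\lambda_i(\lambda_i-s)\big)$.
Summing over $i$,
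\[
\sum_i\frac{(d_i-c_i)^2}{\lambda_i}\ \le\
\sum_i\frac{c_i^2}{\lambda_i-s}+\frac{\epsilon^2}{s}.
\]
The right side does not depend on $d$. Equality holds exactly when
$d_i=c_i/(1-2\eta\lambda_i)$ for all $i$ and $\|d\|=\epsilon$. The first
condition says that $\delta=\delta^*$, and by \eqref{eq:eta} it implies the
second. \qed

\paragraph{The singular boundary:}
Suppose that \eqref{eq:eta} has no solution. On
$\eta>1/(2\lambda_{\min})$, the sum in \eqref{eq:eta} is continuous and tends to
$0$ at infinity, so it stays below $\epsilon^2$. Letting $\eta$ decrease to
$1/(2\lambda_{\min})$ shows that $c_i=0$ whenever $\lambda_i=\lambda_{\min}$,
and that the squares of the coordinates prescribed in \eqref{eq:hard} sum to at
most $\epsilon^2$. Vectors satisfying \eqref{eq:hard} therefore exist.

Now repeat the proof with $s=\lambda_{\min}$. A term with $\lambda_i=s$ equals
$d_i^2/s$, and \eqref{eq:split} bounds every other term. The objective is thus
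at most $\sum_{\lambda_i>s}c_i^2/(\lambda_i-s)+\epsilon^2/s$, with equality
exactly when \eqref{eq:hard} holds. \qed

\subsection{Proof of Theorem \ref{thm:defense}}\label{app:defense}

\noindent\textbf{Theorem \ref{thm:defense}.}
\emph{If $m$ satisfies \eqref{eq:m}, then with probability greater than
$1-\gamma$ over $\bx\sim\cN(\mu,\sigma^2I)$, the model \eqref{eq:model} has
$|L(\bx)-L(\bx+\delta)|<\Delta$ for all $\|\delta\|\le\epsilon$.}

\paragraph{Proof:}
Put $\tau^2=\sigma^2(1+\alpha)^m$ and $r=\|\bx-\mu\|/\sigma$. If $r<R$, then
the Cauchy--Schwarz inequality and \eqref{eq:m} give, for all
$\|\delta\|\le\epsilon$,
\[
|L(\bx)-L(\bx+\delta)|
=\frac{\big|2\delta^T(\bx-\mu)+\|\delta\|^2\big|}{2\tau^2}
<\frac{2\sigma\epsilon R+\epsilon^2}{2\tau^2}\le\Delta.
\]
Let $p$ and $q$ be the densities of $\cN(\mu,\sigma^2I)$ and
$\cN(\mu,2\sigma^2I)$. If $r\ge R$, then $n\le r^2/2$. Since $\log2<4/5$,
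\[
\log\frac{q(\bx)}{p(\bx)}
=\frac{r^2}{4}-\frac n2\log2
>\frac{r^2}{4}-\frac{r^2}{5}
=\frac{r^2}{20}\ge\log\frac1\gamma.
\]
Hence $\Pr(r\ge R)=\int_{r\ge R}p\le\gamma\int_{r\ge R}q<\gamma$. \qed

\end{document}
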